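# The Running Time of Cover's Portfolio Algorithm Under Its Stopping Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cover's algorithm maximizes the expected log return $W(b)=E\ln b^tX$ over portfolios of $m$ stocks by repeatedly multiplying $b$ by the gradient $\alpha(b)$. It halts when $\max_i\ln\alpha_i(b)\le\epsilon$. From the uniform start, the iterates are known to be $\epsilon$-optimal after $(\ln m)/\epsilon$ steps. It is shown that halting can nevertheless take $2^{\Omega(m)}$ steps, with $\epsilon=0.01$ and data of $O(m)$ digits. For small $\epsilon$, and excluding very small problem sizes, the worst-case running time is determined up to constant factors in two settings. It is $N\epsilon^{-2}\ln m$ for markets of $N$ equally likely periods, and $(\epsilon^{-1}+(B-1)^2\epsilon^{-2})\ln m$ when the returns within a period differ by a factor of at most $B\le2$. The first law carries over to the multiplicative algorithm for $D$-optimal design. The Arimoto–Blahut algorithm, started uniformly and halted when its upper and lower bounds on capacity agree within $\epsilon$, is also shown to require worst-case time exponential in the number of inputs, for every fixed $\epsilon$.

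## I. Introduction

Let $X=(X_1,\dots,X_m)^t\ge0$ be the random vector of one-period returns of $m$ stocks. We call its distribution a *market*. For a portfolio $b\ge0$, $\sum b_i=1$, write

$$W(b)=E\ln b^tX,\qquad \alpha_i(b)=E\frac{X_i}{b^tX},\qquad g(b)=\max_i\ln\alpha_i(b).\tag{1.1}$$

We assume that $W^*=\max_bW(b)=W(b^*)$ is finite and that no $X_i$ vanishes almost surely. Since $\sum b_i\alpha_i(b)=1$, we have $g\ge0$.

*The Algorithm:* Start from $b^0=(1/m,\dots,1/m)^t$, put

$$b_i^{n+1}=b_i^n\alpha_i(b^n),\qquad g_n=g(b^n),\tag{1.2}$$

and halt at time

$$\tau(\epsilon)=\min\{n:g_n\le\epsilon\}.\tag{1.3}$$

We say that step $n$ *fails* if $g_n>\epsilon$. All results refer to the uniform start and to exact arithmetic.

Cover [1] proved that $W_n=W(b^n)$ increases to $W^*$ and that

$$W^*-W(b)\le g(b),\tag{1.4}$$

so the algorithm halts only at an $\epsilon$-optimal portfolio. He relied on this test to end computations on market data. The same recursion is the EM algorithm for mixing proportions [2], where (1.3) is the usual gradient test [3]. The capacity algorithm of Arimoto [4] and Blahut [5] and the design algorithm of Silvey, Titterington, and Torsney [6] are halted in the same way. We wish to know how large $\tau$ can be.

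Much is known about the speed of $W_n$. An inequality of Csiszár and Tusnády [7] gives $W^*-W_n\le(\ln m)/(n+1)$, the analogue of Arimoto's bound for capacity. Chu and Li [8] give such bounds for a wider family of problems. Cohen, Cousins, Lee, and Yang [9] showed, for design, that the *average* of the iterates passes the test quickly; see also Zhao [10]. Nakagawa *et al.* [11] study asymptotic rates for a fixed channel. We know of no earlier determination of the worst-case time at which the iterates themselves pass the test.

*Remark:* The bound (1.4) is the best that can be drawn from $b$, $W(b)$, and $\alpha(b)$ alone. Indeed, the deterministic market $X=e^{W(b)}\alpha(b)$ has the same value and gradient at $b$, and gives equality. Thus our lower bounds apply to every valid test that uses only these data. Also,

$$e^{g(b)}=\max_uE\frac{u^tX}{b^tX},$$

where $u$ ranges over portfolios. Hence $g$ measures short-run competitive optimality in the sense of Bell and Cover [12], with linear payoff, while $W^*-W$ measures long-run optimality.

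*Example:* Let $X=(1,\gamma,0)$ with probability $1-\gamma^2$, and $X=(0,1,4)$ with probability $\gamma^2$. Denoting the next iterate by a prime, we have

$$b_2'=\frac{(1-\gamma^2)\gamma b_2}{b_1+\gamma b_2}+\frac{\gamma^2b_2}{b_2+4b_3},\qquad \alpha_3=\frac{4\gamma^2}{b_2+4b_3}.$$

As $\gamma\to0$, the pair $(b_2,b_3)$ is asymptotic to $(\gamma,4\gamma^2/5)$ after one step and to $(2\gamma^2,16\gamma^3/5)$ after two. Thereafter, as long as $b_3\le\gamma^2/8$, the weight $b_2$ stays in $[\gamma^2/2,\,2.1\gamma^2]$ and $3/2<\alpha_3\le8$. This lasts for at least $\log_8(1/\gamma)-O(1)$ steps.

The reason is that $\ln b_i^n$ accumulates all past values of $\ln\alpha_i$. A stock that has been sold heavily takes a long time to buy back, and the test fails throughout. Cai *et al.* [13] identified such a lack of forgetting as a cause of slow last-iterate convergence in games. Exponential delays are also known for fictitious play [14] and softmax policy gradient [15]. In our setting the objective is concave and its value converges quickly, and the test must be made to fail at *every* step.

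In the following sections we show that $\tau(0.01)$ can be exponential in $m$, and that, under mild conditions on the parameters, the worst case is

$$\tau(\epsilon)\asymp\frac{N\ln m}{\epsilon^2}\tag{1.5}$$

for markets of $N$ equally likely periods (not necessarily distinct), and

$$\tau(\epsilon)\asymp\left(\frac1\epsilon+\frac{(B-1)^2}{\epsilon^2}\right)\ln m\tag{1.6}$$

for markets of *spread* at most $B\le2$, meaning that $X_i\le BX_j$ almost surely for all $i,j$. We then treat design and channel capacity. The letters $c,C$ denote positive absolute constants, which we have not optimized.

## II. Upper Bounds

The Kuhn–Tucker conditions [1] state that $\alpha_i(b^*)\le1$, with equality when $b_i^*>0$. For $b>0$, put

$$Y_i=\frac{X_i}{b^{*t}X},\qquad s=\frac{b^tX}{b^{*t}X},\qquad\varphi(s)=s-1-\ln s.$$

Then $EY_i\le1$ and $Es\le1$. Therefore both terms on the right of

$$\Delta(b):=W^*-W(b)=E(1-s)+E\varphi(s)\tag{2.1}$$

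are nonnegative.

If $b_i^*>0$, then $EY_i=1$, and Jensen's inequality gives $\ln\alpha_i(b)=\ln E(Y_i/s)\ge-EY_i\ln s$. Since $\sum b_i^*Y_i=1$, we recover the inequality of [7],

$$\Delta(b)\le\sum_ib_i^*\ln\alpha_i(b).\tag{2.2}$$

Along (1.2) the right side telescopes, so

$$\sum_{n\ge0}\Delta(b^n)\le\ln m.\tag{2.3}$$

*Theorem 1 (Upper Bounds):* Let $0<\epsilon\le1$.

a) If the market has finitely many outcomes, each of probability at least $1/N$, then $\tau(\epsilon)\le3N\epsilon^{-2}\ln m$.

b) If the spread is at most $B$, then $\tau(\epsilon)\le(2\epsilon^{-1}+8B(B-1)^2\epsilon^{-2})\ln m$.

*Proof:* By (2.3), it suffices to bound $\Delta$ from below at a failing step.

a) If $s\ge e^{-\epsilon}$ on every outcome, then $\alpha_i=E(Y_i/s)\le e^\epsilon$ for all $i$. So at a failing step some outcome has $s<e^{-\epsilon}$, and

$$\Delta\ge\varphi(e^{-\epsilon})/N\ge\epsilon^2/(3N).$$

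b) Here $|Y_i/s-1|\le B-1$. Also $s\le B$, so $\varphi(s)\ge(s-1)^2/(2B)$. Thus

$$\alpha_i-1=E(Y_i-s)+E\left[\left(\frac{Y_i}s-1\right)(1-s)\right]\le\Delta+(B-1)\sqrt{2B\Delta}.$$

At a failing step one of the last two terms exceeds $\epsilon/2$. □

## III. Preliminary Lemmas

We shall construct small markets that fail during prescribed intervals, and then combine them.

The *product* of two markets has one stock for each pair $(i,j)$, with return $X_iX_j'$, where $X$ and $X'$ are independent. Spreads multiply under this operation.

In a *sum* of markets, component $k$ is selected with probability $\pi_k>0$. Its stocks then pay as usual, and all other stocks pay zero.

Let $g_n^{(k)}$ denote the value of $g_n$ when component $k$ is run alone.

*Lemma 1:* In a product, $g_n=\sum_kg_n^{(k)}\ge\max_kg_n^{(k)}$ for all $n$. In a sum, $g_n=\max_kg_n^{(k)}$ for $n\ge1$; moreover, $g_0\ge g_0^{(k)}$ if component $k$ contains at most a fraction $\pi_k$ of the stocks.

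*Proof:* At a product portfolio, $\alpha_{ij}=\alpha_i\alpha_j'$. Hence the iterates are the products of the separate iterates.

In a sum, let $\beta_k$ be the total weight of component $k$, and let $b^{(k)}$ be the normalized portfolio within it. For its stocks,

$$\alpha_i(b)=(\pi_k/\beta_k)\,\alpha_i^{(k)}(b^{(k)}).$$

So each $b^{(k)}$ follows its own iteration, and $\beta_k=\pi_k$ after one step. □

In the first market, stock 2 slowly loses ground to stock 1. Stock 3 pays only in a rare event, and becomes attractive only when little of stock 2 remains.

*Lemma 2:* Let $a>0$, $T\ge15$, $q=e^{-a/T}$, $\theta=e^{-a}/4$, and $0<p\le e^{-2a}/(8T)$. Let $X=(1,q,0)$ with probability $1-p$, and $X=(0,1,\theta/p)$ with probability $p$. Then

$$g_n\ge a/5-\ln12,\qquad1.2T\le n\le1.8T.\tag{3.1}$$

*Proof:* Put $x=b_2/b_1$ and $z=\theta b_3/p$. The iteration is

$$b_1'=\frac{1-p}{1+qx},\qquad b_2'=qxb_1'+\frac{pb_2}{b_2+z},\qquad\frac{z'}z=\alpha_3=\frac\theta{b_2+z}.$$

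If $x\le2$, then $b_1'\ge1/4$ and $qx\le x'\le qx+4p$. For $n\le2T$ we have $4pn\le e^{-2a}\le q^n$. By induction, for these $n$,

$$q^n\le x_n\le q^n+4pn\le2q^n,$$

so the weight $b_2$ at step $n$ lies between $q^n/4$ and $2q^n$.

Consequently $z_1\le\theta\le e^{-a}$, and $z_{k+1}\le z_ke^{-a+ak/T}$ for $k\le 2T$. In the interval (3.1) we have $n\ge18$, and therefore

$$\ln z_n\le-an+\frac{an^2}{2T}\le-\frac{an}{10}\le-1.8a\le n\ln q.$$

It follows that $\alpha_3(b^n)\ge\theta/(3q^n)\ge e^{a/5}/12$. □

The sharp bounds require a finer construction. It consists of cash, $M$ identical funds with a small exposure to risk and a small fee, and one risky stock with a small premium. The funds initially supply too much risk, so the risky stock is sold. When the funds have been abandoned, it must be bought back.

*Lemma 3:* Let $V>0$, let $M\ge20$ be an integer, and suppose that

$$10^6\le\lambda\le\min\left\{\frac1{4\epsilon},\left(\frac V{2\epsilon}\right)^{2/3}\right\}.\tag{3.2}$$

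Put $\Theta=V\epsilon^{-2}\ln M$. There is a market of $M+2$ stocks in which

$$g_n>\epsilon,\qquad\Theta\lambda^{-7/4}\le n\le\frac{\Theta}{400\lambda}.\tag{3.3}$$

If $4V$ is an integer, this market consists of $4V+1$ equally likely periods. If $V\le1/4$, its spread is at most $e^{4\sqrt V}$.

*Proof:* We define the market, show that the risky stock is sold, and then show that it is bought back slowly.

*Part 1:* Put $L=\ln M$ and

$$r=\min\{1,1/(4V)\},\qquad u=\sqrt{V/r},\qquad\rho=2\epsilon,\qquad\sigma=\lambda\rho,$$

$$\kappa=V/\sigma,\qquad\eta=u/\kappa,\qquad\delta=\sigma/\kappa.$$

Then $ru^2=\sigma\kappa$, $ru\eta=\sigma$, $r\eta^2=\delta$, and $ru\le1/2$. By (3.2), $\sigma\le1/2$ and $\lambda\le\kappa^2$, so $\kappa\ge1000$. Also $\eta\le1$: if $r=1$, then $\eta\le u\le1/2$, and otherwise $\eta=2\sigma$.

Let $\xi=1$ with probability $r/(1+r)$, and $\xi=-r$ otherwise, so that $E\xi=0$. Cash, each fund, and the risky stock return respectively

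$$1,\qquad(1-\delta)(1+\eta\xi),\qquad(1+\rho)(1+u\xi).$$

If $4V$ is an integer, then $P(\xi=1)=1/(4V+1)$. If $V\le1/4$, then $u=\sqrt V$ and all returns lie in $[1-u,(1+u)^2]\subset[e^{-2u},e^{2u}]$. This proves the last two assertions.

Let $x$ be the total weight of the funds and $y$ the weight of the risky stock, each divided by the weight of cash. Thus $x_0=M$ and $y_0=1$. The return $b^tX$ is proportional to $1+\ell\xi$, where

$$\ell=\frac{(1-\delta)x\eta+(1+\rho)yu}{1+(1-\delta)x+(1+\rho)y}\in[0,u].\tag{3.4}$$

A direct calculation gives

$$h:=-\frac{E[\xi/(1+\ell\xi)]}{E[1/(1+\ell\xi)]}=\frac{r\ell}{1+(1-r)\ell}\le r\ell.$$

Hence the iteration is

$$x'=(1-\delta)(1-\eta h)x,\qquad y'=(1+\rho)(1-uh)y.\tag{3.5}$$

In particular, $x_n\le Me^{-\delta n}$ and $y_{n+1}\le e^\rho y_n$ for all $n$.

*Part 2:* We claim that $x_k\ge2$ for $k\le L/(12\delta)$. Suppose that $x_j\ge2$ for all $j<k$. At such a step, (3.4) gives $\ell\ge\eta/2$, so $h\ge r\eta/3$. By (3.5), the ratio $y/x$ is multiplied by at most

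$$\exp\{\rho+2\delta-(u-\eta)h\}\le\exp\{\rho+2\delta-(\sigma-\delta)/3\}\le e^{-\sigma/4}.\tag{3.6}$$

Thus $y_j/x_j\le e^{-\sigma j/4}/M$. Since $\ell\le\eta+2uy/x$,

$$\eta h_j\le\delta+2\sigma e^{-\sigma j/4}/M.$$

Now use $\ln(1-z)\ge-2z$ for $0\le z\le1/2$, together with $\sum_{j\ge0}\sigma e^{-\sigma j/4}\le5$. We obtain

$$\ln x_k\ge L-4\delta k-20/M\ge2L/3-1>\ln2,$$

which proves the claim. At $n_1=\lfloor L/(12\delta)\rfloor+1$, (3.6) and $x_{n_1}\le M$ therefore give

$$y_{n_1}\le e^{-\sigma n_1/4}\le e^{-\kappa L/48}.\tag{3.7}$$

*Part 3:* Let $n$ lie in the interval (3.3). Then $\delta n\ge4L\lambda^{1/4}$ and $\rho n\le\kappa L/100$. The first inequality gives $n\ge n_1$ and

$$x_n\le e^{-3L\lambda^{1/4}}\le\frac1{8\lambda}.$$

The second, with (3.7), $L\ge\ln20$, and $\kappa\ge1000$, gives

$$y_n\le e^{-\kappa L/48+\kappa L/100}\le e^{-\kappa/31}\le\frac1{16\kappa^3}\le\frac1{16\kappa\lambda}.$$

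Since $\ell\le\eta x+2uy$, it follows that

$$uh_n\le\sigma x_n+2\sigma\kappa y_n\le\rho/4.$$

The gradient of cash is $E(1/b^tX)\ge1/E(b^tX)\ge1/(1+\rho y_n)$. The gradient of the risky stock is therefore at least

$$\frac{(1+\rho)(1-\rho/4)}{1+\rho y_n}>e^{\rho/2}=e^\epsilon,$$

because $\rho$ and $y_n$ are both below $10^{-6}$. □

## IV. Exponential Running Time

*Theorem 2 (Exponential Time):*

a) For every $K\ge1$ there is a market of $m=3K+2$ stocks for which

$$\tau(0.01)>19\,(1.4)^K.\tag{4.1}$$

b) For every sufficiently large $m$ there is a market of $m$ stocks for which

$$g_n>\tfrac1{25}\ln m,\qquad0\le n\le2^{m/9}.\tag{4.2}$$

In both cases there are at most $m$ outcomes, and all returns and probabilities are rational numbers of $O(m)$ digits.

*Proof:* Take $e^a=10^6$ in part a). Take $e^a=m$ and $K=\lfloor m/4\rfloor$ in part b). Choose successively

$$T_1\in[15,16],\qquad T_{k+1}\in[1.4T_k,1.5T_k],\quad k<K.$$

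At each choice, the admissible values of $q_k=e^{-a/T_k}$ fill an interval of length at least $2^{-O(m)}$. Hence the $K$ markets of Lemma 2 can be given rational data of $O(m)$ digits. Their intervals (3.1) cover $[20,\,19(1.4)^K]$.

Form the sum of these markets, each with probability $1/(2K)$, and a deterministic market with probability $1/2$. The latter will contain fewer than half of the stocks. By Lemma 1, it only has to cover the steps $n\le19$.

For a), let it have two stocks, with returns $1$ and $1.05$. Since $1.05^{19}<3$, the better stock has weight below $3/4$ for $n\le19$. Its gradient then exceeds $1.05/1.0375>e^{0.01}$. Also $a/5-\ln12>0.01$. This proves a).

For b), let it have $m-3K$ stocks. One returns $G=\lfloor(m/5)^{1/20}\rfloor$, and the rest return $1$. For $n\le19$ the best stock has weight at most $5G^n/m\le1/G$, and hence gradient at least $G/2$. For large $m$, both $G/2$ and $m^{1/5}/12$ exceed $m^{1/25}$, and $19(1.4)^K\ge2^{m/9}$. □

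With $200$ stocks, (4.1) exceeds $8\times10^{10}$, although every iterate from the $530$th on is $0.01$-optimal. Since $g_0\le\ln m$ in every market, part b) shows that (1.4) can remain no better than a constant fraction of this trivial bound for exponentially many steps.

*Remark:* If the number of digits is unrestricted, there is no bound on $\tau$ in terms of $m$ and $\epsilon$ alone. Take the sum, with equal probabilities, of the example in Section I and the deterministic market $X=(1,2)$. The latter has largest gradient $4/3$ at step $0$ and $6/5$ at step $1$. In the resulting five-stock market, $\tau(\epsilon)\to\infty$ as $\gamma\to0$, for each $\epsilon<\ln(6/5)$.

## V. The Exact Order of the Running Time

We now show that both parts of Theorem 1 are sharp. Throughout this section, $0<\epsilon\le10^{-8}$.

Call the deterministic market with $M$ stocks returning $1$ and one stock returning $1+4\epsilon$ the *starter*. For $n\le(\ln M)/(4\epsilon)$, its best stock has weight at most $1/2$, and hence gradient at least $(1+4\epsilon)/(1+2\epsilon)>e^\epsilon$. All these steps fail.

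Given an integer $M\ge20$, put $M_0=M$ and $M_{k+1}=\max\{20,\lceil\sqrt{M_k}\rceil\}$. By induction,

$$M_k\le20+2^{-k}M,\qquad M_k\le20M^{2^{-k}}.\tag{5.1}$$

*Lemma 4:* Let $V_0,V_1,\dots$ be positive, with $V_k/4\le V_{k+1}\le V_k$. Let $K$ satisfy $V_K\le1/4$ and $(5/4)^K\ge\ln(1/\epsilon)$. Then every step

$$n\le c\left(\frac1\epsilon+\frac{V_0}{\epsilon^2}\right)\ln M$$

fails in some member of a fixed collection of markets. This collection is either the starter alone, or the starter together with markets of Lemma 3 having parameters $(V_k,M_k)$, $k=0,\dots,J$, for some $J\le K$.

*Proof:* Put $\Lambda=2\times10^7$ and

$$\Lambda_k=\min\left\{\Lambda^{(5/4)^k},\frac1{4\epsilon}\right\},\qquad H_k=\left(\frac{V_k}{2\epsilon}\right)^{2/3},\qquad\Theta_k=\frac{V_k\ln M_k}{\epsilon^2}.$$

Then $\Lambda\le\Lambda_k\le\Lambda_{k+1}\le\Lambda_k^{5/4}$ and $\Theta_{k+1}\ge\Theta_k/8$. Let $J$ be the first index with $H_J\le\Lambda_J$. The hypotheses give $J\le K$.

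If $J=0$, then $V_0/\epsilon\le2\Lambda^{3/2}$, and the starter suffices.

Otherwise take $\lambda_k=\Lambda_k$ for $k<J$, and $\lambda_J=H_J$. Since $H_J\ge H_{J-1}/4>\Lambda/4$, all these choices satisfy (3.2). For $k<J$,

$$\frac{\Theta_{k+1}}{400\lambda_{k+1}}\ge\frac{\Theta_k}{3200\lambda_k^{5/4}}\ge\Theta_k\lambda_k^{-7/4},$$

because $\sqrt\Lambda>3200$. Thus interval $k+1$ in (3.3) does not end before interval $k$ begins. Interval $J$ begins at

$$\Theta_J\lambda_J^{-7/4}=\frac{2\ln M_J}{\epsilon\lambda_J^{1/4}}\le\frac{\ln M}{4\epsilon},$$

which is within the range of the starter. Interval $0$ ends at $\Theta_0/(400\Lambda)$. □

*Theorem 3 (Matching Lower Bounds):* Let $0<\epsilon\le10^{-8}$.

a) If $\min\{m,N\}\ge C\ln(N\ln(1/\epsilon))$, there is a market with at most $m$ stocks and at most $N$ equally likely periods for which

$$\tau(\epsilon)\ge\frac{cN\ln m}{\epsilon^2}.\tag{5.2}$$

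b) If $1<B\le2$, $\epsilon\le(\ln B)/8$, and $m\ge(\ln(1/\epsilon))^C$, there is a market with at most $m$ stocks and spread at most $B$ for which

$$\tau(\epsilon)\ge c\left(\frac1\epsilon+\frac{(B-1)^2}{\epsilon^2}\right)\ln m.\tag{5.3}$$

*Proof:* a) Apply Lemma 4 with

$$M=\lfloor m/6\rfloor,\qquad R=\lfloor N/6\rfloor,\qquad V_k=\tfrac14\lceil R/4^k\rceil.$$

We may take $K=O(\ln(N\ln(1/\epsilon)))$. If the starter suffices, we are done.

Otherwise form the sum of the collection as follows. List the $4V_k+1$ periods of each market $k$, then repeat the single period of the starter as often as all the others together. Make all listed periods equally likely. The starter has probability $1/2$ and fewer than half of the stocks, so Lemma 1 applies at step $0$ as well as later.

There are at most $3R+4(K+1)$ periods and, by (5.1), at most $3M+23(K+1)$ stocks. For large $C$ these numbers are at most $N$ and $m$. Since $V_0=R/4$, we obtain (5.2).

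b) Apply Lemma 4 with

$$M=\lfloor m^{1/6}\rfloor,\qquad\sqrt{V_k}=2^{-k}(\ln B)/16,\qquad K=\lceil\log_{5/4}\ln(1/\epsilon)\rceil,$$

and form the product of the collection. The logarithm of its spread is at most $4\epsilon+4\sum_k\sqrt{V_k}\le\ln B$. By (5.1), the number of stocks is at most $2\cdot22^{K+1}M^3$, which is at most $m$ for large $C$. Lemma 1 and $\ln B\ge(B-1)/2$ now give (5.3). □

The first law extends to design. Let $a_1,\dots,a_m$ be nonzero vectors spanning $R^d$, and put

$$A(b)=\sum_ib_ia_ia_i^t,\qquad\alpha_i(b)=a_i^tA(b)^{-1}a_i/d.$$

With this $\alpha$, (1.2) is the multiplicative algorithm [6] for maximizing $\ln\det A(b)$. The test (1.3) asks that the ellipsoid $\{a:a^tA(b)^{-1}a\le de^\epsilon\}$ contain all the points.

*Corollary:* Let $0<\epsilon\le10^{-8}$. Every design problem has $\tau(\epsilon)\le3d\epsilon^{-2}\ln(m/d)$. If $\min\{d,m/d\}\ge C\ln(d\ln(1/\epsilon))$, some problem with at most $m$ points in dimension at most $d$ has $\tau(\epsilon)\ge cd\epsilon^{-2}\ln(m/d)$.

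*Proof:* Choose coordinates in which $A(b^*)=I$. The Kiefer–Wolfowitz theorem [16] states that $|a_i|^2\le d$, with equality when $b_i^*>0$. Hence $\operatorname{tr}A\le d$, and the eigenvalues $\mu_j$ of $A=A(b)$ satisfy

$$\sum_j\varphi(\mu_j)\le-\ln\det A=-\sum_ib_i^*a_i^t(\ln A)a_i\le d\sum_ib_i^*\ln\alpha_i(b).$$

The last step is Jensen's inequality in the eigenbasis of $A$. Since $b_ia_i^tA^{-1}a_i\le1$, all weights of the iterates are at most $1/d$. The right side therefore sums along the iteration to at most $d\ln(m/d)$. At a failing step some $\mu_j<e^{-\epsilon}$, so the left side is at least $\epsilon^2/3$. This proves the upper bound.

For the lower bound, take the market of Theorem 3a) with at most $m/(2d)$ stocks and $N\le d$ periods $X(1),\dots,X(N)$. Let $H$ be a Hadamard matrix whose order $J$ is a power of two with $N\le J<2N$. Replace stock $i$ by the $J$ points

$$a_{ih}=\left(H_{hj}\sqrt{X_i(j)}\right)_{j=1}^N,\qquad h=1,\dots,J.$$

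If each has weight $b_i/J$, then $A$ is diagonal with entries $b^tX(j)$, and $\alpha_{ih}$ equals the market gradient $\alpha_i(b)$. The two iterations and their tests coincide. □

The averaged iterate of [9] passes the test after $O(\epsilon^{-1}\ln(m/d))$ steps. In the range of the corollary, omitting the averaging therefore costs a factor of order $d/\epsilon$ in the worst case.

## VI. The Arimoto–Blahut Algorithm

Consider a channel $P(j|i)$ with $m$ inputs and capacity $I^*$. For an input distribution $b$, let

$$D_i(b)=\sum_jP(j|i)\ln\frac{P(j|i)}{\sum_kb_kP(j|k)}.$$

The algorithm starts from the uniform distribution and computes

$$L_n=\ln\sum_ib_i^ne^{D_i(b^n)},\qquad U_n=\max_iD_i(b^n),\qquad b_i^{n+1}=b_i^ne^{D_i(b^n)-L_n}.\tag{6.1}$$

It is known [4], [5] that, for $n\ge1$,

$$L_{n-1}\le L_n\le I^*\le U_n,\qquad I^*-L_{n-1}\le\frac{\ln m}n.\tag{6.2}$$

Blahut's stopping rule is (1.3) with $g_n=U_n-L_n$. As before, $g_n=\max_i\ln(b_i^{n+1}/b_i^n)$.

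For a product of channels, the iterates are product distributions and the values $g_n$ add. For a sum of channels, with disjoint input and output alphabets, the conditional distribution within each component follows its own iteration. By (6.1), the weight of component $k$ at step $n+1$ is proportional to $\exp L_n^{(k)}$. If every component has $m_0$ inputs, (6.2) gives $0\le L_n^{(k)}-L_{n-1}^{(k)}\le(\ln m_0)/n$. Consequently, in the sum,

$$g_n\ge\max_kg_n^{(k)}-\frac{\ln m_0}n,\qquad n\ge1.\tag{6.3}$$

Our component has outputs $1,2,3,4$ and an erasure symbol. Let $0<\theta\le1/100$ and $0<v\le\theta/30$, and put $\lambda=2+\theta$ and $w=\lambda v$. There are seven inputs:

1. Four *clean* inputs produce $1,2,3,4$ without error.
2. Two *half* inputs are erased with probability $v$. Otherwise their outputs are uniform on $\{1,2\}$ and on $\{3,4\}$, respectively.
3. One *blank* input is erased with probability $w$. Otherwise its output is uniform on $\{1,2,3,4\}$.

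*Lemma 5:* In this channel,

$$g_n>\frac\theta4,\qquad\frac{\ln(30/\theta)}v\le n\le\frac1{3\theta v}.\tag{6.4}$$

*Proof:* Inputs of the same kind retain equal weights. Let $x$ and $y$ be the weights of a half input and of the blank input, divided by that of a clean input. Put

$$f(z)=(1-z)\ln(1-z),\qquad\beta=1+\frac{(1-v)x}2+\frac{(1-w)y}4,\qquad G=\ln\frac\beta{2x+\lambda y}.$$

From (6.1),

$$\begin{aligned}\ln(x'/x)&=f(v)-(1-v)\ln2+vG,\\ \ln(y'/y)&=f(w)-2(1-w)\ln2+w\ln\lambda+wG.\end{aligned}\tag{6.5}$$

Subtracting $\lambda$ times the first line from the second eliminates $G$. Since $x_0=y_0=1$,

$$y_n=e^{\gamma n}x_n^\lambda,\qquad\gamma=\theta\ln2+w\ln(2\lambda)+f(w)-\lambda f(v).\tag{6.6}$$

The function $f$ is convex, with $f(0)=0$ and $-z\le f(z)\le0$. Hence $0\le f(w)-\lambda f(v)\le w$, and

$$\theta\ln2\le\gamma\le\theta\ln2+9v\le\theta.$$

Write $\ell_n=-\ln x_n$. The first line of (6.5) becomes

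$$\ell_{n+1}=(1-v)\ell_n+\ln2+ve_n,\qquad e_n=-\frac{f(v)}v+\ln\left(1+\frac{\lambda y_n}{2x_n}\right)-\ln\beta_n.$$

Whenever $y_n\le x_n\le1$, we have $e_n\in[-1,2]$. If this holds at all steps before $n$, then for some $\bar e\in[-1,2]$,

$$\ell_n=\left(\frac{\ln2}v+\bar e\right)\bigl(1-(1-v)^n\bigr)\ge0.4\min\{n,1/v\}.\tag{6.7}$$

By (6.6), $\ln(y_n/x_n)\le\theta n-\ell_n$. Induction therefore gives $y_n\le x_n\le1$, and (6.7), for all $n\le0.4/(\theta v)$.

If $n$ satisfies (6.4), both $n$ and $n+1$ lie in this range. Then

$$\ell_{n+1}-\ell_n\le(1-v)^n\ln2+3v\le\frac\theta{30}+\frac\theta{10},$$

so (6.6) gives $\ln(y_{n+1}/y_n)\ge\theta\ln2-0.4\theta>0.29\theta$.

The probability of the blank input is $y/(4+2x+y)$. The logarithm of the denominator increases by at most $x_{n+1}\le e^{-0.4/v}\le v\le\theta/30$. The logarithm of this probability thus increases by more than $\theta/4$. □

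*Theorem 4 (Channel Capacity):* Let $0<\epsilon\le10^{-6}$ and $K\ge1$. There is a channel with $28K$ inputs, $10K$ outputs, and rational transition probabilities of $O(K\ln(1/\epsilon))$ digits, for which

$$\tau(\epsilon)>\Gamma^K,\qquad\Gamma=\left\lfloor\frac1{550\,\epsilon\ln^2(1/\epsilon)}\right\rfloor\ge9.\tag{6.8}$$

For every fixed $\epsilon>0$, there are channels with $O(K)$ inputs and outputs, and probabilities of $O(K)$ digits, for which $\tau(\epsilon)>9^K$. Here the implied constants depend on $\epsilon$.

*Proof:* Let $1/\theta=\lfloor1/(180\epsilon\ln(1/\epsilon))\rfloor$. Then $\theta\le1/400$ and

$$180\,\epsilon\ln(1/\epsilon)\le\theta\le181\,\epsilon\ln(1/\epsilon).$$

In particular, $\ln(30/\theta)\le\ln(1/\epsilon)$, and the endpoints in (6.4) have ratio at least $\Gamma$.

Form the sum of the channels of Lemma 5 with $v_k=\theta/(30\Gamma^{k-1})$, $k=1,\dots,K$. Their intervals cover $[n_0,n_0\Gamma^K]$, where

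$$1\le n_0=\frac{30\ln(30/\theta)}\theta\le\frac1{6\epsilon}.$$

On this range, (6.3) gives $g_n>\theta/4-\theta/30>\epsilon$.

To cover the earlier steps, take the product with the following channel of four inputs and two outputs. Two inputs form a binary symmetric channel of capacity $a\in[5\epsilon,6\epsilon]$, with rational crossover probability of $O(\ln(1/\epsilon))$ digits. The other two inputs give a uniform output. The output distribution is always uniform, so the last two inputs have total weight $\pi_n=1/(1+e^{an})$. For $n\le1/(6\epsilon)$, this channel has

$$g_n=-\ln\bigl(1-\pi_n(1-e^{-a})\bigr)\ge\frac{1-e^{-5\epsilon}}{1+e}>\epsilon.$$

This proves (6.8).

For a larger tolerance, use the construction for $10^{-6}$, replacing each seven-input channel and the four-input channel by its $j$-fold product. All the lower bounds, and the loss in (6.3), are multiplied by $j$. Hence $g_n>10^{-6}j$ for all $n\le9^K$. □

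We do not have a matching upper bound for channels.

## VII. A Test That Stops Promptly

The delay disappears if the test is allowed to remember one earlier iterate. The following statement is not new in substance; it combines the arguments of [7] and [9]. For $0\le k<n$, let

$$g_{k,n}=\frac1{n-k}\max_i\ln\frac{b_i^n}{b_i^k},\qquad\bar b=\frac1{n-k}\sum_{j=k}^{n-1}b^j.$$

*Theorem 5 (Cumulative Test):* In every market,

$$W^*-W_{n-1}\le g_{k,n},\qquad g(\bar b)\le g_{k,n}.\tag{7.1}$$

*Proof:* Sum (2.2) over steps $k,\dots,n-1$ and use the monotonicity of $W_j$. This gives the first inequality. The arithmetic–geometric mean inequality and Hölder's inequality give

$$\alpha_i(\bar b)\le\prod_{j=k}^{n-1}\alpha_i(b^j)^{1/(n-k)}=\left(b_i^n/b_i^k\right)^{1/(n-k)},$$

which is the second. □

*Remark:* We have $g_{n-1,n}=g_{n-1}$ and $g_{0,n}\le(\ln m)/n$. Halting when either is at most $\epsilon$ is therefore valid, never takes longer than (1.3), and requires at most $\lceil(\ln m)/\epsilon\rceil$ gradient evaluations for $m\ge2$.

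## Conclusion

Cover's iteration reaches an $\epsilon$-optimal portfolio in $(\ln m)/\epsilon$ steps, but no valid test based only on the current portfolio, value, and gradient can be relied on to recognize this promptly. With their standard tests, both Cover's algorithm and the Arimoto–Blahut algorithm take exponential time in the worst case. In the parameter ranges of Theorem 3, the worst-case times for equally likely data and for markets of bounded spread are given by (1.5) and (1.6). Comparing the current portfolio with the initial one removes the delay without changing the iteration.
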